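# A short proof that MDL converges on every Martin-Löf random sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milovanov proved that the MDL predictor with complexity penalty $\alpha>1$ has finite total squared error on every Martin-Löf random sequence. He also presented the result for $\alpha=1$, obtained by a different argument. We give one short proof for all $\alpha\ge1$. It shows that the squared error at a history $x$ is at most a constant times $\mathbf m(x)/P(x)$, where $P$ is the source and $\mathbf m$ is the discrete a priori probability. The sum of these ratios along a sequence is a randomness test.

## 1. Motivation

A forecaster who is good on average may still fail on the one sequence we observe. We would like a guarantee for each typical sequence. Milovanov [7, 8] showed that prediction by minimum description length (MDL) has such a guarantee.

His proof for $\alpha>1$ bounds the complexity of the selected models, concludes that there are finitely many, and applies a theorem of Vovk [12] to each. The first step fails at $\alpha=1$.

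**Challenge.** Is there a proof that

1. needs no bound on the selected models and no appeal to Vovk's theorem;
2. treats $\alpha=1$ and $\alpha>1$ alike?

Sections 6 and 7 contain such a proof. Section 8 adds the two further conclusions stated in [8] for $\alpha=1$. Theorems are numbered as in [8].

## 2. Sources, programs and random sequences

Write $[x]$ for the set of infinite binary sequences extending the string $x$. For a probability measure $P$, put $P(x)=P([x])$ and $P(b\mid x)=P(xb)/P(x)$.

A *program* is an input on which a fixed optimal prefix machine halts, and its output is read as an algorithm. The complexity $K(P)$ is the least length of a program that computes the values $P(x)$ to any requested precision. The proofs are the same if exact rational values are required.

The **discrete a priori probability** $\mathbf m(x\mid u)$ is lower semicomputable and satisfies $\sum_x\mathbf m(x\mid u)\le1$. For every lower semicomputable $f\ge0$ with $\sum_x f(x)\le1$,

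$$
f(x)\le O\big(2^{K(f\mid u)}\big)\,\mathbf m(x\mid u). \tag{1}
$$

Here $K(f\mid u)$ is the least length of a program that, given $u$, approximates $f$ from below. This is the textbook fact that $\mathbf m$ can be taken to be the mixture of all such functions [10, Chapter 4].

A sequence $\omega$ is **$P$-ML-random** if $\omega\notin\bigcap_j U_j$ whenever the sets $U_j$ are uniformly effectively open and $P(U_j)\le2^{-j}$. All prefixes of such a sequence have positive probability, since a null cylinder could serve as every $U_j$.

## 3. Expected error does not decide the question

The following three results are background and are not used in the proofs.

**Theorem 1 (Solomonoff, 1978 [11]).** *For a computable source $P$, the normalized forecasts of the universal mixture have expected total squared error $O(K(P))$.*

**Theorem 2 (Hutter–Muchnik, 2007 [3]).** *The unnormalized forecasts of some universal semimeasure fail to approach $1/2$ along some sequence that is ML-random for the fair coin.*

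**Theorem 3 (Lattimore–Hutter, 2015 [4]).** *Such a sequence exists for each universal mixture, with or without normalization.*

## 4. MDL and its convergence theorems

Fix a real $\alpha\ge1$. After seeing $x$, MDL selects a computable measure

$$
Q_x\in\arg\min_Q\big[\alpha K(Q)-\log_2Q(x)\big],
$$

with ties broken arbitrarily, and forecasts $h_\alpha(x)=Q_x(1\mid x)$. The minimum is attained because only finitely many measures have a score below any given bound. The total error along $\omega$ is

$$
L_\alpha(\omega,P)=\sum_{n\ge0}\big[h_\alpha(\omega_{1:n})-P(1\mid\omega_{1:n})\big]^2 .
$$

**Theorem 4 (Poland–Hutter, 2005 [9]).** *Give the measures of a countable class positive weights $w_Q$ of total at most $1$, and forecast with a maximizer of $w_QQ(x)$. For a source $P$ in the class, the expected total squared error, summed over both values of the next bit, is at most $21/w_P$.*

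We will recover this bound rather than use it. Our goal is the guarantee for individual sequences.

**Theorem 5 (Milovanov [7, 8], here with $\alpha=1$ included).** *Let $\alpha\ge1$, let $P$ be computable, and let $\omega$ be $P$-ML-random. Then*

$$
L_\alpha(\omega,P)<\infty ,
$$

*and hence $h_\alpha(\omega_{1:n})-P(1\mid\omega_{1:n})\to0$.*

## 5. Proof idea: a wrong forecast compresses the history

To be selected at $x$, a model $Q$ must beat $P$ in likelihood by a factor $c$ of order $2^{K(Q)}$.

From $P$ and $Q$ we build weights on finite strings, of total at most $1$. A history where $Q$ has this advantage and errs by $\delta$ receives weight at least $cP(x)\delta^2/4$.

These weights enter $\mathbf m$ with coefficient about $2^{-K(Q)}$, which cancels $c$. The resulting bound does not depend on which model was selected.

## 6. A truncated geometric mean

**Lemma 1.** *For probability measures $P,Q$ and a number $c>0$, put*

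$$
G(x)=\min\Big\{Q(x),\ \sqrt{c\,P(x)Q(x)}\Big\},\qquad g(x)=G(x)-G(x0)-G(x1).
$$

*Then $g\ge0$ and $\sum_x g(x)\le1$. Whenever $Q(x)\ge cP(x)>0$,*

$$
g(x)\ge\frac c4\,P(x)\big[Q(1\mid x)-P(1\mid x)\big]^2 .
$$

*Proof.* If $P(x)=0$, then $g(x)=0$. If $Q(x)<cP(x)$, then

$$
G(x)=Q(x)=Q(x0)+Q(x1)\ge G(x0)+G(x1).
$$

In the remaining case $Q(x)\ge cP(x)>0$, so $G(x)=\sqrt{cP(x)Q(x)}\ge cP(x)$. Write $p_b=P(b\mid x)$ and $q_b=Q(b\mid x)$. Then $G(xb)\le G(x)\sqrt{p_bq_b}$, and therefore

$$
g(x)\ \ge\ G(x)\Big(1-\sum_b\sqrt{p_bq_b}\Big)
\ =\ \frac{G(x)}2\sum_b\big(\sqrt{q_b}-\sqrt{p_b}\big)^2
\ \ge\ \frac c4\,P(x)(q_1-p_1)^2 .
$$

The last step uses $|q_1-p_1|=|q_b-p_b|\le2\,|\sqrt{q_b}-\sqrt{p_b}|$ for both $b$.

Finally, the sum telescopes. With $\varepsilon$ the empty string,

$$
\sum_{|x|<n}g(x)=G(\varepsilon)-\sum_{|x|=n}G(x)\le Q(\varepsilon)=1. \qquad\blacksquare
$$

## 7. Convergence for every $\alpha\ge1$

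Let $u$ be a shortest program for $P$. Put $k=|u|=K(P)$ and $a=\lceil\alpha\rceil k$. Constants in $O(\cdot)$ depend only on $\alpha$ and the fixed universal objects.

*Proof of Theorem 5.* Take any $x$ with $P(x)>0$, and let $Q=Q_x$. The score of $Q$ is at most that of $P$. Since $\alpha\ge1$, this gives

$$
Q(x)\ \ge\ 2^{\alpha K(Q)-\alpha k}P(x)\ \ge\ cP(x),\qquad\text{where } c=2^{K(Q)-a}. \tag{2}
$$

Let $g$ be the function of Lemma 1 for $P$, $Q$ and $c$. It is computable from $u$ and a shortest program for $Q$, because the lengths of these two programs determine $c$. Thus $K(g\mid u)\le K(Q)+O(1)$. By Lemma 1 and (1),

$$
\frac{2^{K(Q)-a}}4\,P(x)\big[h_\alpha(x)-P(1\mid x)\big]^2\ \le\ g(x)\ \le\ O\big(2^{K(Q)}\big)\,\mathbf m(x\mid u).
$$

Cancelling $2^{K(Q)}$, we obtain

$$
\boxed{\ \big[h_\alpha(x)-P(1\mid x)\big]^2\le O(2^a)\,\frac{\mathbf m(x\mid u)}{P(x)}\ } \tag{3}
$$

For any sequence $\omega$, define

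$$
T(\omega)=\sum_{x:\ \omega\in[x],\ P(x)>0}\frac{\mathbf m(x\mid u)}{P(x)} .
$$

This function is lower semicomputable: the condition $P(x)>0$ is enumerable, and once it is confirmed we can compute $1/P(x)$. Also $\mathbb E_PT\le\sum_x\mathbf m(x\mid u)\le1$. So the sets $\{T>2^j\}$ are uniformly effectively open, and by Markov's inequality they have measure at most $2^{-j}$.

Hence $T(\omega)<\infty$ for every $P$-ML-random $\omega$. Summing (3) over the prefixes of $\omega$ gives

$$
L_\alpha(\omega,P)\le O(2^a)\,T(\omega)<\infty. \tag{4}
$$

This proves the theorem. $\blacksquare$

## 8. The boundary case: explicit bound and finitely many models

The explicit bound involves the randomness deficiency, so we need one more standard object.

A *tree semimeasure* is a function $\nu\ge0$ with $\nu(\varepsilon)\le1$ and $\nu(x0)+\nu(x1)\le\nu(x)$. The universal lower semicomputable tree semimeasure $M$ satisfies

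$$
\nu(x)\le O\big(2^{K(\nu)}\big)\,M(x) \tag{5}
$$

for every lower semicomputable tree semimeasure $\nu$. Here $K(\nu)$ refers to approximation from below. The usual construction of $M$ also shows how to turn each program $\pi$ effectively into a lower semicomputable tree semimeasure $\nu_\pi$, with $\nu_\pi=Q$ whenever $\pi$ computes a measure $Q$.

The deficiency of $\omega$ is

$$
D=D(\omega\mid P)=\max\Big\{0,\ \sup_n\log_2\frac{M(\omega_{1:n})}{P(\omega_{1:n})}\Big\}.
$$

By the Levin–Schnorr theorem, it is finite if and only if $\omega$ is $P$-ML-random. See [10, Chapter 5] for these facts.

**Theorem 6 (stated for $\alpha=1$ in [8]).** *Under the assumptions of Theorem 5, both $L_\alpha(\omega,P)$ and the number of distinct measures selected along $\omega$ are $O(2^{a+k+D})$. In particular, finitely many measures are selected, and*

$$
L_1(\omega,P)=O\big(2^{2k+D}\big).
$$

We use the known passage from an expected bound to an individual one [3, Lemma 13], and include its proof.

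**Lemma 2.** *Suppose a fixed algorithm, given $u$, lower semicomputes a function $F\ge0$ on infinite sequences with $\mathbb E_PF\le1$. Then $F(\omega)=O(2^{k+D})$ for every $P$-ML-random $\omega$.*

*Proof.* The function $\nu(x)=\int_{[x]}F\,dP$ is a lower semicomputable tree semimeasure with $K(\nu)\le k+O(1)$. If $r<F(\omega)$, then $F>r$ on all of $[x]$ for some prefix $x$ of $\omega$. By (5),

$$
rP(x)\le\nu(x)\le O(2^k)\,M(x)\le O\big(2^{k+D}\big)\,P(x).
$$

Divide by $P(x)>0$ and let $r$ increase to $F(\omega)$. $\blacksquare$

*Proof of Theorem 6.* The error bound follows from (4) and Lemma 2 with $F=T$.

To count the models, let $V_\pi$, for each program $\pi$, be the union of the cylinders $[x]$ with

$$
\nu_\pi(x)>2^{|\pi|-a-1}P(x).
$$

These sets are uniformly effectively open given $u$. The minimal strings satisfying the inequality form a prefix-free set, on which $\nu_\pi$ sums to at most $1$. Hence $P(V_\pi)\le2^{a+1-|\pi|}$.

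Let $N(\omega)$ be the number of programs $\pi$ with $\omega\in V_\pi$. Then $N$ is lower semicomputable given $u$, and $\mathbb E_PN\le2^{a+1}$ by Kraft's inequality. Lemma 2 with $F=2^{-a-1}N$ gives $N(\omega)=O(2^{a+k+D})$.

If $Q$ is selected along $\omega$ and $\pi$ is a shortest program for $Q$, then $\omega\in V_\pi$ by (2). So at most $N(\omega)$ measures are selected. $\blacksquare$

## 9. Three by-products

**A rate on each sequence.** For fixed $P$, the coding theorem gives $\mathbf m(x\mid u)=O(2^{-K(x)})$, so (3) bounds each single error. For the fair coin it reads

$$
\big|h_\alpha(x)-\tfrac12\big|=O\big(2^{-(K(x)-|x|)/2}\big).
$$

**Approximate minimization.** The proofs use the selection rule only through (2). Suppose the selected score may exceed the minimum by a fixed integer $s$. Then Theorems 5 and 6 hold with $a+s$ in place of $a$, and with constants that also depend on $s$. The corresponding guarantee in expectation is due to Li, Mao, Teng and Yang [5].

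**Theorem 4 with constant 8.** Apply Lemma 1 with $c=w_P/w_Q$. The histories at which $Q$ is selected contribute at most $4w_Q/w_P$ to the expected squared error for one value of the next bit. Summing over $Q$ and both values gives $8/w_P$.

## 10. What is simpler, and what is borrowed

The proof in [7], outlined in [8], uses the Levin–Schnorr theorem to bound $(\alpha-1)K(Q_x)$. It then proves a quantitative form of Vovk's theorem, through an auxiliary measure and three lemmas. Finally it adds up the errors of each model until its last selection. For $\alpha=1$, [8] reports a second argument, a test that detects an excess of candidates or of error. I have seen only that brief description.

Here Theorem 5 follows, for all $\alpha\ge1$, from Lemma 1, property (1) and the definition of randomness. Its proof uses neither $M$ nor Vovk's theorem, and it does not count models.

The following ingredients are earlier work.

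- Geometric means of two measures appear in Vovk [12]; see also [3, Lemma 4].
- The closest precursor of Lemma 1 is in [5]. There, telescoping weighted geometric means bounds the expected error on $\{Q\ge cP\}$ by $O(c^{-\theta})$ for $0<\theta<1$. The bound $O(1/c)$ is obtained separately, from a stopping argument and Theorem 4.
- The function $T$ is Gács's expression for the universal test [2]; see [1, Proposition 2.21]. For the fair coin, its finiteness is also known as the ample excess lemma [6].
- In Section 8, the idea of counting candidates by a test is from [8], and the estimate of $P(V_\pi)$ is Ville's inequality.

What appears to be new is the truncation by $Q$ in Lemma 1, which gives the order $1/c$ directly, and the pointwise inequality (3).

## 11. Open questions

**1. Can the bounds be made polynomial?** This question from [8] remains open. The polynomial bounds given there for enumerable classes closed under mixing are separate results and are not treated here.

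**2. Can (3) profit from a larger $\alpha$?** Step (2) discards the extra penalty, which costs nothing in Theorem 5. It does affect the exponent: for $\alpha=3$, the estimate $O\big((k+D)2^{(3k+D)/2}\big)$ of [7] is better than the one in Section 8.
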